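# Limits to probability matching with data-dependent priors for the empirical likelihood of a mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the frequentist coverage of posterior quantiles of a scalar mean under the usual empirical likelihood, for absolutely continuous populations with moments of all orders. No smooth prior that depends on finitely many sample moments, in a form free from the sample size $n$, has coverage error $o(n^{-3/2})$ at three levels for all populations. The rate obtained by Mukerjee is therefore the best of its kind. If instead the data are used only to choose among $K$ smooth data-free priors, the best attainable error has exact order $n^{-K/2}$, over populations whose inverse variance and first $K+1$ standardized moments obey a given bound. Such a choice can match any $K-1$ prescribed levels to any prescribed order, but cannot do so for $K$ levels.

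**Contents**

1. Introduction
2. A general class of data-dependent priors: posterior quantiles
3. Frequentist coverage
4. Implications
5. Choosing among data-free priors
6. Concluding remarks

## 1. Introduction

The use of the empirical likelihood [15] in Bayes' formula was examined by Lazar [10], and higher order properties of the resulting posterior appear in [17] and [19]. A standard test of such a posterior is whether its quantiles are approximately valid confidence limits. For a scalar mean, Fang and Mukerjee [9] found that no data-free prior brings the coverage error down to $o(n^{-1/2})$. Mukerjee [11] then allowed the prior to depend on the data. He obtained error $O(n^{-1})$ with a prior involving the sample skewness, and $O(n^{-3/2})$ with one involving the kurtosis as well.

This leaves open whether the last rate can be improved, and how much dependence on the data a given rate requires. We address both questions for the usual empirical likelihood, smooth priors, and absolutely continuous populations with moments of all orders.

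(a) Let the data select one of $K$ priors, by an arbitrary rule common to all levels. Each prior may depend on the first $s+2$ sample moments, and also on $n$ if it is smooth uniformly in $n$. Given any $K+s$ levels, there is a population for which the error at one of them is not $o(n^{-(K+s)/2})$ (Theorem 1). With $K=1$ and $s=0,1,2$, this recovers the negative result of [9] for the usual empirical likelihood, and shows that both rates in [11] are optimal for the moments used.

(b) Further moments do not help if, as in [11], there is a single prior whose form is free from $n$. Given any three levels, its error is not $o(n^{-3/2})$ for some population (Theorem 2).

(c) For $s=0$, the bound in (a) is attained for every $K$ by explicit data-free priors, given a bound on $1/\sigma$ and on the first $K+1$ standardized moments. The selection rule depends on $n$. It can also make the error $O(n^{-N})$, for any given $N$, at $K-1$ prescribed levels (Theorem 3).

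Thus a choice among four fixed priors, which conveys at most two bits about the sample, attains a rate that no prior in (b) attains.

As noted in [11], the shrinkage argument of J. K. Ghosh [3, 7] does not apply directly to an empirical likelihood. We recover it by passing to an exponential family whose profile likelihood agrees with the empirical likelihood to high order. Two ingredients have close antecedents. The degree bound in Proposition 2 is akin to Mykland's results on cumulants of signed roots [14]. The function $h$ in (3) has the form of Skovgaard's correction factor [16], applied to the dual likelihood of [13]. Both are derived below in the form needed.

Data-dependent matching priors have also been studied for mixture models [18] and for highest posterior density regions [4]. Clarke [5] proposed limiting the information that such priors may take from the data, and (a) and (c) quantify one limitation of this kind. Exact matching at a single level, with suitably constructed credible sets, is treated in [8] and [12]. We know of no earlier result on choosing from a finite list of priors for this purpose, or on the barrier in (b).

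## 2. A general class of data-dependent priors: posterior quantiles

Let $X_1,\dots,X_n$ be independent with a common absolutely continuous distribution $F$ having moments of all orders. Write $\theta$, $\sigma^2$ and $\beta_j$ for its mean, variance and standardized moments. Write $\bar X$, $m_j$ and $g_j=m_j/m_2^{j/2}$ for the sample mean, central moments and standardized moments. Put
$$Z(x)=(x,\dots,x^d)',\qquad M=n^{-1}\sum_i Z(X_i),\qquad \mu=EZ(X_1),$$
where $d$ will be raised as needed. Let $\mathcal M_d$ be the interior of the convex hull of $Z(\mathbb R)$; it contains $\mu$. A generic point of $\mathcal M_d$ is denoted by $\xi$, and in a function of $\xi$ the quantities $\sigma,\beta_j$ are computed from $\xi$. Throughout, $\epsilon=n^{-1/2}$, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $[u^j]$ extracts a Taylor coefficient at $u=0$.

The empirical likelihood $L(\theta)$ is the supremum of $\prod_i(np_i)$ over probability vectors with $\sum_i p_iX_i=\theta$. It is log-concave and vanishes outside the range of the data, so all our posteriors are proper.

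A *scheme of type* $(K,s)$, with $K\ge1$ and $s\ge0$, has two parts.

* There are $K$ positive priors $\pi_k(\theta)=\pi_{kn}(\theta;M_1,\dots,M_{s+2})$. Each $\log\pi_{kn}$ is infinitely differentiable on $\mathbb R\times\mathcal M_{s+2}$. It and each of its derivatives are bounded on compact sets, uniformly in $n$.
* There is a rule $\hat k\in\{1,\dots,K\}$, which is any measurable function of $n$, the data and an independent randomization.

Let $q_k(z)$ be the $\Phi(z)$th quantile of the posterior proportional to $L\pi_k$. We refer to $z$ as the level. The coverage error is
$$\Delta_n(z;F)=P_F\{\theta\le q_{\hat k}(z)\}-\Phi(z).\tag{1}$$
To control the posterior tails, we assume that either $F$ has bounded support, as in Section 4, or the priors are fixed and data-free with Lipschitz logarithms, as in Section 5.

For a distribution $G$ with moment vector $\xi$, put $Y=X-\xi_1-t$ and $S=Y/(1+\lambda Y)$, where $\lambda=\lambda(t)$ solves $E_GS=0$. Define
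$$\ell=E_G\log(1+\lambda Y),\qquad J_1=\lambda^{-1}E_G\{S\log(1+\lambda Y)\},\qquad J_2=E_GS^2,\tag{2}$$
$$h(t;\xi)=J_1/(\sigma J_2^{1/2}).\tag{3}$$
We read these as power series in $t$. Then $\lambda=-t/\sigma^2+\cdots$, the coefficient of $t^j$ in $\lambda$ involves moments up to order $j+1$, and $d\ell/dt=-\lambda$. Thus $\ell=\sum_{j\ge2}\ell_jt^j$, where $\ell_2=1/(2\sigma^2)$ and, for $j\ge3$,
$$\ell_j=\sigma^{-j}\{-\beta_j/j+\text{a polynomial in }\beta_3,\dots,\beta_{j-1}\}.\tag{4}$$
Also
$$J_1=\sum_{i\ge0}\Big(1+\tfrac12+\dots+\tfrac1{i+1}\Big)(-\lambda)^iE_GY^{i+2},\qquad J_2=\sum_{i\ge0}(i+1)(-\lambda)^iE_GY^{i+2}.$$
The moment of order $j+2$ enters the coefficient of $t^j$ only through the terms with $i=j$. Hence $h=1+\sum_{j\ge1}h_jt^j$, with
$$h_j=\sigma^{-j}\{b_j\beta_{j+2}+\text{a polynomial in }\beta_3,\dots,\beta_{j+1}\},\qquad b_j=\sum_{i=1}^{j+1}\frac1i-\frac{j+1}2.\tag{5}$$
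The $b_j$ decrease strictly, and the first four are $\frac12,\frac13,\frac1{12},-\frac{13}{60}$. So **no $b_j$ vanishes**. Expanding to second order,
$$-\log h=-\tfrac12\beta_3\,\frac t\sigma+\tfrac12\Big(\tfrac54\beta_3^2-\tfrac23\beta_4+2\Big)\frac{t^2}{\sigma^2}+O(t^3).$$
With sample moments inserted, these two terms form the logarithm of the prior (34) of [11].

We now expand the posterior quantiles. Fix $r\ge1$, $d\ge r+2$ and $\delta=1/10$. Outside an event of probability $O(n^{-N})$ for every $N$, we have $\max|X_i|\le n^\delta$, and any fixed finite set of sample moments lies within $n^{\delta-1/2}$ of its expectation. We discard that event without further comment.

When $G$ is the empirical distribution, $L(\bar X+t)=e^{-n\ell}$. For $|t|\le n^{\delta-1/2}$, Taylor's theorem gives
$$-n^{-1}\log L(\bar X+t)=\sum_{j=2}^d\ell_j(M)t^j+O(|t|^{d+1}).$$
For larger $|t|$, log-concavity gives $L(\bar X+t)\le\exp(-cn^{1/2+\delta}|t|)$ with $c>0$. That range therefore has posterior mass $O(n^{-N})$ for every $N$.

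Let $u=u(t;\xi)$ be any smooth function, increasing for small $t$, with $u^2/2=\sum_{j\le d}\ell_j(\xi)t^j+O(|t|^{d+1})$. Then $t=\sigma u+O(u^2)$. Put
$$B_k(u)=\frac{\pi_k(\xi_1+t)}{\pi_k(\xi_1)}\,\frac1\sigma\,\frac{\partial t}{\partial u},\qquad\text{so that } B_k(0)=1.\tag{6}$$
With $\xi=M$ and $B=B_k$, the posterior density of $v=u/\epsilon$ on the central range is proportional to $\phi(v)B(\epsilon v)\{1+O(\epsilon^{d-1}|v|^{d+1})\}$. Termwise integration and inversion show that its $\Phi(z)$th quantile is
$$T(z)=z+\sum_{j=1}^r\epsilon^jT_j(z)+O(\epsilon^{r+1}).\tag{7}$$
Here $T_j$ is a polynomial in $z$ and in the first $j$ Taylor coefficients of $B$. The remainder is uniform for $M$ in a compact set.

As formal series in $\epsilon$,
$$\phi(T)B(\epsilon T)T'=c_\epsilon\,\phi(z),\qquad c_\epsilon=1+O(\epsilon^2),\tag{8}$$
where $c_\epsilon$ is the normalizing constant. Writing $T=z+\tau$ and taking logarithms,
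$$\tau'-z\tau=\log c_\epsilon-\log B(\epsilon z+\epsilon\tau)+\tfrac12\tau^2+\tau'-\log(1+\tau').$$
If $\deg T_i\le i-1$ for $i<j$, the coefficient of $\epsilon^j$ on the right has degree at most $j$. On the left it is $T_j'-zT_j$. By induction, $\deg T_j\le j-1$.

Next let $W$ be smooth with compact support. Termwise integration gives
$$\int\{1(v\le T(z))-\Phi(z)\}\phi(v)W(\epsilon v)\,dv=\phi(z)\sum_{j=1}^r\epsilon^jP_j(z)+O(\epsilon^{r+1})\tag{9}$$
with polynomials $P_j$. By (8), the formal derivative of the left side in $z$ is $\phi(z)\{c_\epsilon(W/B)(\epsilon T)-\text{const}\}$. The coefficient of $\epsilon^j$ in the braces has degree at most $j$, and its $z^j$ coefficient is $[u^j](W/B)$. It must equal $P_j'-zP_j$. Hence
$$\deg P_j\le j-1,\qquad [z^{j-1}]P_j=-[u^j](W/B).\tag{10}$$

## 3. Frequentist coverage

### 3.1. Calculation of average coverage

Fix a nondegenerate compact interval $I$ and $d\ge\max(r+2,s+2)$. For $\eta\in\mathbb R^d$, let $F_\eta$ have density
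$$f_\eta(x)=\exp\{\eta'Z(x)-\Lambda(\eta)\},\qquad x\in I.$$
Let $\mu(\eta)=\nabla\Lambda$, $V(\eta)=\nabla^2\Lambda$ and $\theta(\eta)=\mu_1(\eta)$. The map $\mu(\cdot)$ is an analytic diffeomorphism onto the interior of the convex hull of $Z(I)$; write $\hat\eta(\xi)$ for its inverse. Every point of $\mathcal M_d$ lies in this range for sufficiently large $I$.

By van der Corput's lemma, the characteristic function of $Z(X_1)$ decays like the power $-1/d$ of its argument, locally uniformly in $\eta$. Fourier inversion therefore gives Edgeworth expansions for the density of $M$, locally uniformly in $\eta$. Exponential tilting puts this density in the saddlepoint form [1]
$$(n/2\pi)^{d/2}|V(\hat\eta)|^{-1/2}\zeta_n(\xi)\,e^{-nD(\xi,\eta)}.\tag{11}$$
Here $D(\xi,\eta)=(\hat\eta-\eta)'\xi-\Lambda(\hat\eta)+\Lambda(\eta)$, and $\zeta_n$ is free from $\eta$ and tends to $1$ uniformly on compact sets.

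Let $a_{kn}(\xi)$ be uniformly bounded measurable weights whose sum over $k$ is identically $1$ or identically $0$. Put
$$\Delta_n[a](z;F)=\sum_kE_F\big[a_{kn}(M)\{1(\theta\le q_k(z))-\Phi(z)\}\big].\tag{12}$$
We average (12) over $\eta$ against a smooth compactly supported density $w$. Apart from an exponentially small error, we may confine $\xi$ to a compact set and $t=\theta-\xi_1$ to a small interval about zero.

*The profile likelihood.* Let $\tilde\eta$ minimize $D(\xi,\eta)$ subject to $\theta(\eta)=\xi_1+t$. Write $\dot\theta=\nabla\theta(\tilde\eta)=\mathrm{Cov}_{\tilde\eta}(Z,X)$. The Lagrange condition is
$$\xi=\mu(\tilde\eta)+\lambda\dot\theta,\tag{13}$$
where $\tilde\eta$ and $\lambda=O(t)$ are smooth in $(\xi,t)$.

Let $G$ have density $(1+\lambda Y)f_{\tilde\eta}$, with $Y=x-\xi_1-t$. By (13), $G$ has moment vector $\xi$. Also $E_GS=E_{\tilde\eta}Y=0$, so $\lambda$ is the multiplier used in (2).

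Now $\log(1+\lambda Y)$ differs from a polynomial of degree $d$ in $x$ by $O(t^{d+1})$. Hence $G$ is a member of the family up to a factor $1+O(t^{d+1})$. Comparing moments identifies that member, and so
$$\log(f_{\hat\eta}/f_{\tilde\eta})=\log(1+\lambda Y)+O(t^{d+1})\quad\text{uniformly on } I.\tag{14}$$
The left side is a polynomial of degree at most $d$, so its expectation under $G$ is $D(\xi,\tilde\eta)$. Thus $D(\xi,\tilde\eta)=\sum_{j\le d}\ell_j(\xi)t^j+O(t^{d+1})$. We may therefore take $u=\mathrm{sign}(t)\{2D(\xi,\tilde\eta)\}^{1/2}$ in Section 2.

*The joint density.* Put $H=V(\tilde\eta)+\lambda\nabla^2\theta(\tilde\eta)$ and $\mathcal J=|H|\,\dot\theta'H^{-1}\dot\theta$. Apply Laplace's method to (11) on the surface $\theta(\eta)=\xi_1+t$. When $\eta$ has density $w$, the pair $(M,u/\epsilon)$ then has density
$$\zeta_n(\xi)\phi(v)\{W_0(\xi,\epsilon v)+\epsilon^2W_1(\xi,\epsilon v)+\cdots\}.\tag{15}$$
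The $W_i$ are smooth, the expansion is uniform to any order, and
$$W_0=w(\tilde\eta)\{|V(\hat\eta)|\mathcal J\}^{-1/2}\,\partial t/\partial u.$$

By (13), the map $(\tilde\eta,\lambda)\mapsto(\xi,\theta)$ has Jacobian matrix $\begin{pmatrix}H&\dot\theta\\ \dot\theta'&0\end{pmatrix}$, whose determinant is $-\mathcal J$. Change variables from $(\xi,\theta)$ to $(\tilde\eta,\lambda)$, then to $(\tilde\eta,u)$, and finally to $(\xi,u)$. This gives
$$W_0=\Omega\,\{\mathcal J/|V(\hat\eta)|\}^{1/2}\,|\partial u/\partial\lambda|^{-1},\qquad \Omega(\xi,u)=w(\tilde\eta)\,|\det(\partial\tilde\eta/\partial\xi)|,\tag{16}$$
where $\partial u/\partial\lambda$ is taken at fixed $\tilde\eta$ and $\partial\tilde\eta/\partial\xi$ at fixed $u$. Note that $\int\Omega(\xi,u)\,d\xi=1$ for all small $u$.

We evaluate the last two factors of $W_0$ in (16). First,
$$H=E_G\{Z-\mu(\tilde\eta)\}\{Z-\mu(\tilde\eta)\}'=V_G+\lambda^2\dot\theta\dot\theta',$$
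where $V_G=\mathrm{Cov}_G(Z)$. The bordered determinant is unchanged when $H$ is replaced by $V_G$, so $\mathcal J=|V_G|\,\dot\theta'V_G^{-1}\dot\theta$. By (14), $V_G=V(\hat\eta)+O(t^{d+1})$. Further, $\dot\theta=\mathrm{Cov}_G(Z,S)$, and $S$ is within $O(t^d)$ of a polynomial of degree $d$. Hence $\mathcal J/|V(\hat\eta)|=J_2+O(t^d)$.

Second, $\nabla_\xi D=\hat\eta-\eta$. By (13) and (14),
$$u\,\partial u/\partial\lambda=(\hat\eta-\tilde\eta)'\dot\theta=E_{\tilde\eta}\{Y\log(f_{\hat\eta}/f_{\tilde\eta})\}=\lambda J_1+O(t^{d+1}).$$
Also $u\,\partial u/\partial t=-\lambda$ at fixed $\xi$. Combining these facts with (3) and (6),
$$\frac{W_0}{B_k}=\Omega(\xi,u)\,\frac{\pi_k(\xi_1)}{\pi_k(\xi_1+t)\,h(t;\xi)}+O(u^{d-1}).\tag{17}$$
Here $h$ is truncated at degree $d-2\ge r$, so that it depends only on $\xi$.

*The average error.* By (7) and (15), replacing the exact posterior quantile by its expansion, which is a function of $M$, changes the average error by $O(\epsilon^{r+1})$. Now apply (9) and (10) to each term of (15), for each $\xi$. The average of (12) becomes $\phi(z)$ times a polynomial of degree at most $r-1$ in $z$, plus $O(\epsilon^{r+1})$. The coefficient of $z^{j-1}$ is
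$$\epsilon^j\Big\{-\sum_k\int a_{kn}\,[u^j](W_0/B_k)\,d\xi+o(1)\Big\}.$$
Since $\sum_ka_{kn}$ is constant and $\int[u^j]\Omega\,d\xi=0$ for $j\ge1$, this can be expressed through
$$R(t;\xi)=\sum_ka_k(\xi)\Big\{1-\frac{\pi_k(\xi_1)}{\pi_k(\xi_1+t)h(t;\xi)}\Big\}=\sum_{j\ge1}R_j(\xi)t^j.\tag{18}$$

For a selection rule, take $a_{kn}(\xi)=P(\hat k=k\mid M=\xi)$, which is free from $\eta$ by sufficiency. Given $M$, the choice $\hat k$ is independent of $\eta$. Hence (1) and (12) have the same average up to $O(\epsilon^{r+1})$. We have proved the following.

**Proposition 1.** *Suppose that, along a subsequence, $a_{kn}\to a_k$ weak-star in $L^\infty$, and $\log\pi_{kn}\to\log\pi_k$ locally uniformly with all derivatives. Then the $w$-average of (12), or of (1) in the case of a selection rule, equals*
$$\phi(z)\sum_{j=1}^r\epsilon^j\gamma_{jn}z^{j-1}+O(\epsilon^{r+1}),\tag{19}$$
*where $\gamma_{jn}$ is free from $z$ and tends to $\gamma_j=\int[u^j](\Omega R)\,d\xi$. In particular, if $R_1,\dots,R_{j-1}$ vanish almost everywhere near $\mu(\mathrm{supp}\,w)$, then*
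$$\gamma_j=\int w(\eta)\,(\sigma^jR_j)(\mu(\eta))\,d\eta.\tag{20}$$

### 3.2. Probability matching conditions

For weights summing to one, $R_1=\dots=R_r=0$ is equivalent to
$$\sum_ka_k(\xi)\frac{\pi_k(\xi_1)}{\pi_k(\xi_1+t)}=h(t;\xi)+O(t^{r+1}).\tag{21}$$
Thus it is the *reciprocals* of the priors whose mixture must reproduce $h$. To use this at a fixed population, we remove the averaging.

Suppose that the priors and the weights are free from $n$, and are smooth functions of the first $e$ sample moments, where $e\ge r+2$. The weights need only be defined near the moment vector of $F$. Let $A=n^{1/2}(M-\mu)$, restricted to these $e$ coordinates.

We use Theorem 19.5 of [2]. It concerns independent and identically distributed vectors with nonsingular covariance matrix and moments of all orders, some convolution power of whose law has an absolutely continuous component. It states that the law of their normalized sum is within $O(\epsilon^{r+1})$, in total variation, of its Edgeworth expansion through order $\epsilon^r$. It applies to $A$ because the first $e$ power sums of $e$ variables have a Jacobian that is nonzero almost everywhere.

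By (7), the event $\theta\le q_k(z)$ can be solved for $A_1$ in the form
$$A_1\ge-z\sigma+\sum_{j=1}^r\epsilon^j\rho_j(A_2,\dots,A_e)+O\{\epsilon^{r+1}(1+\|A\|)^C\},\tag{22}$$
with polynomials $\rho_j$. Expand $a_k(\mu+\epsilon A)$ and integrate against the Edgeworth density. This gives
$$\Delta_n[a](z;F)=\sum_{j=0}^r\epsilon^jE_j(z)+O(\epsilon^{r+1}).\tag{23}$$
Each $E_j(z)$ is linear in the weights and is a smooth function of finitely many moments of $F$. It is analytic if the priors and weights are. For $F=F_\eta$, the remainder is locally uniform in $\eta$.

Now take $d\ge e$ so large that $E_0,\dots,E_r$ involve only the first $d$ moments. Take $I$ so large that these moments of $F$ equal $\mu(\eta_0)$ for some $\eta_0$, and let $w$ be supported near $\eta_0$.

Compare the $w$-average of (23) with (19) at $r$ distinct values of $z$. Each $\epsilon^j\gamma_{jn}$ is then a polynomial in $\epsilon$, up to $O(\epsilon^{r+1})$. Since $\gamma_{jn}\to\gamma_j$, this polynomial begins with $\gamma_j\epsilon^j$. So $E_0$ averages to zero, and the average of $E_j(z)/\phi(z)$ is a polynomial of degree at most $j-1$ whose $z^{j-1}$ coefficient is $\gamma_j$. Letting $w$ shrink to $\eta_0$ and using (20), we obtain the next result.

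**Proposition 2.** *For priors and weights as in this subsection, and every $r$,*
$$\Delta_n[a](z;F)=\phi(z)\sum_{j=1}^r\epsilon^jQ_j(z)+O(\epsilon^{r+1}).$$
*Here $Q_j$ is a polynomial of degree at most $j-1$, whose coefficients are linear in the weights and smooth in finitely many moments of $F$. If $R_1,\dots,R_{j-1}$ vanish near the moment vector of $F$, then $[z^{j-1}]Q_j=\sigma^jR_j$ at that vector.*

## 4. Implications

### 4.1. A lower bound for every scheme

Consider a scheme of type $(K,s)$. Put $r=K+s$, take $d\ge r+2$, and fix distinct levels $z_1,\dots,z_r$ and an open ball $U\subset\mathbb R^d$. Suppose that, along a subsequence,
$$n^{r/2}\max_i\int_U|\Delta_n(z_i;F_\eta)|\,d\eta\to0.\tag{24}$$
By weak-star compactness and the Arzelà–Ascoli theorem, we may assume the convergence required in Proposition 1. The limits $a_k$ are nonnegative and sum to one.

For any $w$ supported in $U$, (19) is $o(\epsilon^r)$ at $r$ distinct levels. Inverting the Vandermonde matrix gives $\epsilon^j\gamma_{jn}=o(\epsilon^r)$, so $\gamma_1=\dots=\gamma_r=0$. By (20) and induction on $j$, condition (21) holds for almost every $\xi\in\mu(U)$.

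Fix $\xi_1,\dots,\xi_{s+2}$. This fixes the $K$ limiting priors. By (21), the vector $(h_{s+1},\dots,h_{s+K})$ must lie in the convex hull of $K$ fixed points of $\mathbb R^K$, which is a null set. But by (5), the map
$$(\xi_{s+3},\dots,\xi_{s+K+2})\mapsto(h_{s+1},\dots,h_{s+K})$$
has a triangular Jacobian matrix with nonzero diagonal. By Fubini's theorem, (21) holds only on a null set of $\xi$. So (24) is impossible.

Suppose next that $n^{r/2}\max_i|\Delta_n(z_i;F_\eta)|\to0$ for every $\eta\in U$. These functions are continuous in $\eta$, so Baire's theorem makes them uniformly bounded on a smaller ball. Dominated convergence then gives (24) on that ball, which is again impossible.

**Theorem 1.** *Take any scheme of type $(K,s)$, any $K+s$ distinct levels $z_i$, any interval $I$ as in Subsection 3.1, and any $d\ge K+s+2$. For every open ball $U\subset\mathbb R^d$,*
$$\liminf_{n\to\infty}\,n^{(K+s)/2}\max_i\int_U|\Delta_n(z_i;F_\eta)|\,d\eta>0.$$
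*Moreover, for some $\eta\in U$ and some $i$, the error $\Delta_n(z_i;F_\eta)$ is not $o(n^{-(K+s)/2})$.*

The priors (29) and (34) of [11] are of types $(1,1)$ and $(1,2)$. Their rates $n^{-1}$ and $n^{-3/2}$ therefore attain this bound.

### 4.2. A single prior free from the sample size

Theorem 1 leaves room for a better rate when the prior uses further moments. We show that no better rate occurs if the prior is free from $n$.

Let $\pi(\theta;M_1,\dots,M_e)$ be smooth, positive and free from $n$, and let $d\ge\max(e,5)$. Suppose that the error is $o(n^{-3/2})$ at three distinct levels for every $\eta$ in a ball $U$. Apply Proposition 2 with $K=1$ and $a_1=1$. It gives $Q_1=Q_2=Q_3=0$ on $U$, and then successively $R_1=R_2=R_3=0$ on $\mu(U)$.

Let $\pi^\circ$ be the prior whose logarithm is the cubic Taylor polynomial of $-\log h(t;M)$, with $t=\theta-\bar X$. For $M\in\mu(U)$, the priors $\pi$ and $\pi^\circ$ agree to third order in $t$, up to a constant factor. By (7), they give the same $Q_3$ on $U$. For $\pi^\circ$, the quantity $Q_3(0)$ is analytic in $\eta$, so it must vanish on all of $\mathbb R^d$.

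The family contains populations with $\beta_3=0$ and $\beta_5\ne0$: take the moment vector of the uniform distribution on $I$ and change its fifth coordinate slightly. We compute $Q_3(0)$ for such a population. Since $\pi^\circ$ is location and scale equivariant, we may take $\theta=0$ and $\sigma=1$.

Let $y=(n/m_2)^{1/2}t$. By (4) and (5), the log posterior density of $y$ is, up to a constant,
$$-\frac{y^2}2+\epsilon g_3\Big(\frac{y^3}3-\frac y2\Big)+\epsilon^2(\text{even polynomial})+\epsilon^3\Big\{g_5\Big(\frac{y^5}5-\frac{y^3}{12}\Big)+g_3(\text{odd polynomial})\Big\}+\cdots.$$
The remaining terms of order $\epsilon^3$ contain the factor $g_3$ because the expression is invariant under reflection of the data and of $y$.

The posterior median is odd in $\epsilon$ as a formal series. For $j=1,3,5$, adding a small multiple of $y^j$ to $-y^2/2$ moves the median, to first order, by that multiple of $\int_0^\infty y^j\phi(y)\,dy/\phi(0)=1,2,8$ respectively. Hence the median of $y$ is
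$$\tfrac16\epsilon g_3+\epsilon^3\Big\{\tfrac{43}{30}g_5+g_3\,(\text{polynomial in }g_3,g_4)\Big\}+O(\epsilon^4).$$
Since $\beta_3=0$, we have $g_3=O_p(\epsilon)$. More precisely,
$$m_2^{1/2}g_3=m_3/m_2=\epsilon(A_3-3A_1)-\epsilon^2A_2A_3+O_p(\epsilon^3).$$
The event $\theta\le q(0)$ is therefore
$$\tilde A+\epsilon^3\Big(\tfrac{43}{30}\beta_5-\tfrac16A_2A_3\Big)\ge0,\qquad \tilde A=A_1+\tfrac16\epsilon^2(A_3-3A_1),\tag{25}$$
up to a remainder as in (22) with $r=3$.

Now $\tilde A$ is the normalized sum of the centred variables $X_i+\epsilon^2(X_i^3-3X_i)/6$. Its variance is $1+O(\epsilon^2)$. Up to $O(\epsilon^5)$, its third and fifth cumulants are $\frac12\epsilon^3\beta_5$ and $\epsilon^3\beta_5$. The Hermite polynomials of degrees two and four equal $-1$ and $3$ at zero, so the Edgeworth expansion gives
$$P(\tilde A\ge0)=\tfrac12+\phi(0)\epsilon^3\beta_5\Big(-\tfrac1{12}+\tfrac1{40}\Big)+O(\epsilon^4).$$

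The second term in (25) adds $\phi(0)$ times its conditional mean given $A_1=0$, computed under the limiting normal law. Under that law $\mathrm{Cov}(A_1,A_2)=0$ and $\mathrm{Cov}(A_2,A_3)=\beta_5$, so $E(A_2A_3\mid A_1=0)=\beta_5$. Altogether,
$$Q_3(0)=\Big(-\tfrac1{12}+\tfrac1{40}+\tfrac{43}{30}-\tfrac16\Big)\beta_5=\tfrac{29}{24}\,\beta_5\ne0,$$
which is a contradiction.

**Theorem 2.** *Let $\pi(\theta;M_1,\dots,M_e)$ be a positive, infinitely differentiable prior whose form is free from $n$, with $e$ arbitrary. Take any three distinct levels, any $I$, and any $d\ge\max(e,5)$. Then every open ball in $\mathbb R^d$ contains an $\eta$ for which $\Delta_n(z;F_\eta)$ is not $o(n^{-3/2})$ at one of these levels.*

## 5. Choosing among data-free priors

We now show that Theorem 1 is sharp for $s=0$. Fix $K\ge2$ and $\Gamma>0$. Let $\mathcal F(K,\Gamma)$ consist of the absolutely continuous distributions with moments of all orders for which
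$$\sigma>1/\Gamma,\qquad |\beta_j|<\Gamma\quad(3\le j\le K+1).\tag{26}$$
Neither the mean nor the support is restricted. By (5), $h_1,\dots,h_{K-1}$ are bounded under (26).

*The priors.* For positive functions $\chi_1,\dots,\chi_K$ on $\mathbb R$, let $v_k(x)\in\mathbb R^K$ be the vector of Taylor coefficients, of orders $0,\dots,K-1$, of $t\mapsto\chi_k(x+t)/\chi_k(x)$. We need three properties.

(i) The $v_k(x)$ form a basis for every $x$.

(ii) The vector $(1,0,\dots,0)$ has strictly positive coordinates in this basis.

(iii) The $v_k$ have period $2\pi$.

For $K=2m+1$, take
$$\chi_k(x)=m+1+\sum_{j=1}^m\cos\{j(x-2\pi k/K)\}.\tag{27}$$
These span the trigonometric polynomials of degree at most $m$. That is the solution space of $\mathcal P(d/dx)\chi=0$, where $\mathcal P(y)=y\prod_{j=1}^m(y^2+j^2)$, so (i) holds. Their sum is constant, which gives (ii), and (iii) is clear.

For $K=2m+2$, multiply the $2m+1$ functions of the odd case by $e^{-\tau x}$, and adjoin $\chi_K(x)=e^{\tau x}$, where $\tau>0$ is small. The span is again the solution space of an equation of order $K$ with constant coefficients. So (i) holds, and so does (iii).

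For (ii), put $p=\mathcal P(\tau)/\mathcal P(2\tau)$ and $g(t)=e^{\tau t}-pe^{2\tau t}$. Then $\mathcal P(d/dt)g$ vanishes at zero. Consequently the trigonometric polynomial $\tilde g$ of degree at most $m$ that agrees with $g$ to order $2m$ also agrees with it to order $2m+1$. Thus
$$1=pe^{\tau t}+e^{-\tau t}\tilde g(t)+O(t^K).$$
As $\tau\to0$, we have $p\to\frac12$, and the Taylor vector of $\tilde g$ tends to $(\frac12,0,\dots,0)$. By the odd case and periodicity, its coordinates are positive for all $x$ once $\tau$ is small. This proves (ii).

By compactness of one period, (ii) persists for all vectors $(1,y_1,\dots,y_{K-1})$ with $\max|y_j|$ sufficiently small, uniformly in $x$. Define the data-free priors
$$\pi_k(\theta)=1/\chi_k(\omega\theta),\tag{28}$$
whose logarithms are Lipschitz. Condition (21) with $r=K-1$ now reads
$$\sum_ka_kv_k(\omega\xi_1)=(1,\,h_1/\omega,\,\dots,\,h_{K-1}/\omega^{K-1}).$$
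Fix $\omega$ sufficiently large, depending only on $K$ and $\Gamma$. On the set (26), this system has a unique solution $a=p^{(0)}(\xi)$. The solution is smooth and strictly positive, and its entries sum to one.

*The selection probabilities.* Fix levels $z_1,\dots,z_{K-1}$ and an integer $N\ge K/2$, and put $r=2N$. Let $\nu_j(z)=\prod_{i<j}(z-z_i)$, with $z_i=0$ for $i\ge K$. This is a monic polynomial of degree $j-1$.

Consider weights of the form $p_n=p^{(0)}+\sum_{l=1}^{r-1}\epsilon^lp^{(l)}$. Each $p^{(l)}$ is to be a smooth function of finitely many moments on the set (26), with entries summing to zero. By Proposition 2 and linearity,
$$\Delta_n[p_n](z;F)=\phi(z)\sum_{j\ge1,\ l\ge0,\ j+l\le r}\epsilon^{j+l}\,c_{jl}\,\nu_j(z)+O(\epsilon^{r+1}),\tag{29}$$
where each $c_{jl}$ is a smooth function of finitely many moments of $F$. Our choice of $p^{(0)}$ makes $c_{j0}=0$ for $j\le K-1$.

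Start with all $p^{(l)}=0$ for $l\ge1$. We remove the other coefficients with $j\le K-1$ one at a time, in lexicographic order of $(l,j)$. To remove the current $c_{jl}$, use (i) to solve
$$\sum_ka_k(\xi)\frac{\pi_k(\xi_1)}{\pi_k(\xi_1+t)}=c_{jl}(\xi)\,\sigma^{-j}t^j+O(t^K),$$
and add $a$ to $p^{(l)}$. Setting $t=0$ shows that $\sum_ka_k=0$. By (18), these weights have $R_1=\dots=R_{j-1}=0$ and $\sigma^jR_j=-c_{jl}$.

By Proposition 2, this addition cancels $c_{jl}$. It leaves $c_{j'l'}$ unchanged if $l'<l$, or if $l'=l$ and $j'<j$. After finitely many steps, only terms with $j\ge K$ remain in (29). These are $O(\epsilon^K)$ at every level, and they vanish at $z_1,\dots,z_{K-1}$.

For each $F\in\mathcal F(K,\Gamma)$ and all large $n$, the vector $p_n(M)$ is a probability vector whenever $M$ is near $\mu$. Drawing $\hat k$ from it would therefore give the error (29), up to $O(n^{-N})$.

*Removing the randomization.* Set $\hat k=k$ when the fractional part of $n^{N+1}\bar X$ lies in
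$$\Big[\sum_{i<k}p_{in}(M),\ \sum_{i\le k}p_{in}(M)\Big).$$
Set $\hat k=1$ if $p_n(M)$ is undefined or is not a probability vector.

To compute the coverage, replace the law of $A$ by its Edgeworth expansion, and the coverage events by (22) without its remainder. Both steps cost $O(n^{-N})$. Now integrate over $A_1$, with the other coordinates fixed.

The fractional part has period $n^{-N-1/2}$ in $A_1$. The $p_{in}$ have bounded derivatives in $A_1$, and the Edgeworth density and its derivatives are bounded by a polynomial times a normal density. Each coverage event is a half-line, whose endpoint falls in just one period. Replacing $1(\hat k=k)$ by $p_{kn}(M)$, period by period, therefore changes the integral by $O(n^{-N})$. Hence (1) equals (29) up to $O(n^{-N})$.

**Theorem 3.** *Let $K\ge2$ and $\Gamma>0$. The $K$ data-free priors (28), which depend only on $K$ and $\Gamma$, have the following property. Given any $N$ and any levels $z_1,\dots,z_{K-1}$, there is a nonrandomized rule $\hat k$, depending on $n$ and finitely many sample moments, such that for every $F\in\mathcal F(K,\Gamma)$,*
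$$\Delta_n(z;F)=O(n^{-K/2})\ \text{ for every } z,\qquad \Delta_n(z_i;F)=O(n^{-N})\ \text{ for } i=1,\dots,K-1.$$

If $\mathcal F(K,\Gamma)$ is nonempty, it contains all $F_\eta$ with $\eta$ in some ball, for a suitable $I$. By Theorem 1, both the exponent $K/2$ and the number $K-1$ of levels are then the best possible.

For example, take the two priors $e^{\omega\theta}$ and $e^{-\omega\theta}$. Choosing the first with probability $\frac12-g_3/(4\omega m_2^{1/2})$ gives error $O(n^{-1})$ whenever $|\beta_3|<2\omega\sigma$. The three priors $\{2+\cos(\omega\theta-2\pi k/3)\}^{-1}$, with $\omega$ large, attain the rate $n^{-3/2}$ of [11] on $\mathcal F(3,\Gamma)$. Four priors attain $n^{-2}$ on $\mathcal F(4,\Gamma)$, which by Theorem 2 no single smooth prior based on finitely many moments and free from $n$ can do.

## 6. Concluding remarks

Some restriction like (26) is unavoidable for a fixed finite list of data-free priors. Condition (21) with $r=1$ requires $\beta_3/(2\sigma)$ to lie between the smallest and the largest of the numbers $-\pi_k'(\theta)/\pi_k(\theta)$. On any ball of populations where this fails, the argument of Subsection 4.1 shows that even error $o(n^{-1/2})$ cannot hold throughout.

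The rule in Theorem 3 depends on remote digits of the sample mean. It is meant to locate the limit of what is attainable, and we do not recommend it for practice. The upper bounds hold for each fixed population and level, and we have not sought minimal moment conditions.

Theorem 1 is sharp for $s=0$ and every $K$, and for $K=1$ with $s=1,2$. We have not determined the best rate for the other types. The other empirical-type likelihoods of [9], among them those based on the discrepancy statistics of [6], are also left for further study, as are priors that are not smooth in $\theta$.
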